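\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}

\def\H{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eav}{\varepsilon_{av}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The limiting accuracy of upper bounds on the Holevo quantity obtained by iterated Jordan decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov has bounded the Holevo quantity $\chi$ of an ensemble by means of two auxiliary ensembles $\mu_+$ and $\mu_-$. Discarding $\mu_-$ and repeating the construction gives a sequence of upper bounds built from probabilities and trace distances. We determine how accurate these bounds can be for finite ensembles in finite dimensions.

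Their limit is at most $\Lambda+O((1+\Lambda)^{1/3})$, where $\Lambda$ is the averaged integral of the square root of the tail of a log-likelihood ratio. For $m\geq3$ pure states whose average has norm at most $1/\log m$, none of them is below $\Lambda-O(\log\log m)$. Hence the worst case of the limiting bound for $m$ states is $\sqrt{\chi\log m}$ up to $o(\log m)$, whereas for commuting states its error is logarithmic in $\chi$. On tensor powers it has exactly the rate $\chi$, and we find its second-order term for every ensemble of pure states.

We also show that the term discarded in one step is at most $\frac18\log m+3$, the constant $\frac18$ being optimal. In infinite dimensions, given a state $\sigma$ of finite entropy, $\chi(\mu_\pm)$ is finite for all discrete ensembles with average $\sigma$ if and only if $\Tr\sigma\log^2\sigma<+\infty$.
\end{abstract}

\section{Introduction and preliminaries}

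The classical information that can be extracted from an ensemble $\mu=\{p_i,\rho_i\}_{i=1}^m$ of quantum states is limited by its Holevo quantity \cite{H-73}
$$
\chi(\mu)\doteq\sum_i p_iD(\rho_i\|\bar\rho(\mu))=S(\bar\rho(\mu))-\sum_ip_iS(\rho_i),\qquad \bar\rho(\mu)=\sum_ip_i\rho_i .
$$
Here $D$ is the relative entropy and $S$ is the von Neumann entropy. Estimates of $\chi$ and $D$ through distances and fidelities can be found in \cite{Aud,HT,Roga,HUB}. This note concerns the method proposed by Shirokov in \cite{Sh}.

Put $\varepsilon_i=\frac12\|\rho_i-\bar\rho(\mu)\|_1$ and $\eav=\sum_ip_i\varepsilon_i$. The Jordan decompositions of the operators $\rho_i-\bar\rho(\mu)$ give two ensembles with a common average state,\footnote{Indices with $\varepsilon_i=0$ are omitted. If $\eav=0$, every term having $\eav$ as a factor is zero by convention.}
$$
\mu_\pm=\{p_i\varepsilon_i/\eav,\ \tau_i^\pm\},\qquad \tau_i^\pm=\varepsilon_i^{-1}[\rho_i-\bar\rho(\mu)]_\pm .
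$$
Theorem 1 in \cite{Sh}, derived from the entropic inequality of \cite{DCo}, states in finite dimensions that
\begin{equation}\label{Sh-in}
\chi(\mu)\leq\eav(\chi(\mu_+)-\chi(\mu_-))+\bar h(\mu),\qquad \bar h(\mu)\doteq\sum_ip_ih(\varepsilon_i),
\end{equation}
where $h$ is the binary entropy. Write $H(\nu)$ for the Shannon entropy of the probabilities of an ensemble $\nu$. Proposition 1 in \cite{Sh} turns (\ref{Sh-in}) into an explicit bound by using $\chi(\mu_-)\geq0$ and $\chi(\mu_+)\leq H(\mu_+)$. Proposition 2 in \cite{Sh} refines these two estimates.

One can instead estimate $\chi(\mu_+)$ by (\ref{Sh-in}) again, and continue in this way. Let $\mu_0=\mu$, $\mu_{k+1}=(\mu_k)_+$ and $w_k=\prod_{j<k}\eav(\mu_j)$. Then
\begin{equation}\label{Un}
\chi(\mu)\leq U_n(\mu)\doteq\sum_{k<n}w_k\bar h(\mu_k)+w_nH(\mu_n),\qquad n=0,1,2,\dots
\end{equation}
The bound $U_1$ is Proposition 1 in \cite{Sh}. We ask how close to $\chi$ the bounds $U_n$ and their limit $U_\infty$ can come.

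In Section 2 we show that the answer is governed by a functional $\Lambda(\mu)$, defined in (\ref{Lam}), which can be much larger than $\chi(\mu)$. We prove an upper bound for all ensembles and a matching lower bound for ensembles of pure states whose average state has small norm. In Section 3 we deduce the worst-case accuracy of the method and its asymptotics on tensor powers. In Section 4 we find how large the discarded term $\eav\chi(\mu_-)$ can be.

For commuting states the iteration is a version of the greedy rejection sampling of Harsha, Jain, McAllester and Radhakrishnan \cite{HJMR}, with a proposal distribution that changes at every step (cf.\ \cite{FT}). In ordinary greedy rejection sampling the entropy of the stopping time equals the relative entropy up to a logarithmic term \cite{HJMR,GF}. Our Proposition \ref{comm} is an adaptation of this fact.

Quantum obstructions of a related kind are known for vectors $\sqrt{1-x}\,|0\rangle+\sqrt x\,|\varphi_i\rangle$. Anshu, Garg, Harrow and Yao \cite{AGHY} used them to separate expected communication cost from entropy. In \cite[Example 5]{HUB} a one-step bound gives about $\sqrt x\log m$ for such vectors, while $\chi\approx x\log m$. The example in Corollary \ref{geo} is a variant of these. Our lower bound holds for every number of steps and needs no special form of the vectors. We study the reach of the method, not its computational cost, and the reference state at each step is the average state, as in \cite{Sh}.\medskip

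Logarithms are natural and $\eta(x)=-x\log x$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Except in Section 4.2, ensembles are finite and the Hilbert space $\H$ is finite-dimensional. We write $\sigma=\bar\rho(\mu)$ and assume without loss of generality that all $p_i>0$ and that $\sigma$ is invertible.

Take spectral decompositions $\rho_i=\sum_jr_j\pr{e_j}$ with $r_j>0$, and $\sigma=\sum_ls_l\pr{f_l}$. The \emph{Nussbaum--Szko\l a log-likelihood ratio} \cite{NS} is the random variable $L_i$ equal to $\log(r_j/s_l)$ with probability $r_j|\langle e_j|f_l\rangle|^2$. Its variance is the relative entropy variance $V(\rho_i\|\sigma)$ \cite{Li,TH}. The definition and the inequality $p_i\rho_i\leq\sigma$ give
\begin{equation}\label{L-p}
\E L_i=D(\rho_i\|\sigma),\qquad \E[L_i]_-\leq\E e^{-L_i}\leq1,\qquad \E e^{L_i}=\Tr\rho_i^2\sigma^{-1}\leq1/p_i .
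\end{equation}
With $G_i(u)=\Pr(L_i>u)$ we define
\begin{equation}\label{Lam}
\Lambda(\mu)\doteq\sum_ip_i\int_0^{\infty}\sqrt{G_i(u)}\,du .
\end{equation}
Without the square root, this expression would lie between $\chi(\mu)$ and $\chi(\mu)+1$.

\section{The main theorem}

\subsection{The iterated bounds}

\begin{theorem}\label{main}
Let $\mu$ be an ensemble of $m$ states on a finite-dimensional space.

\textup{A)} There is an absolute constant $C$ such that
\begin{equation}\label{up}
\chi(\mu)\leq U_\infty(\mu)\leq\Lambda(\mu)+C(1+\Lambda(\mu))^{1/3}.
\end{equation}

\textup{B)} If all states of $\mu$ are pure, then for every $n\in\{0,1,\dots,\infty\}$
\begin{equation}\label{low}
U_n(\mu)\geq\Lambda(\mu)-4\log(1+\log m)-\beta\log m-7,
\end{equation}
where $\beta=\lambda\log(e/\lambda)$ and $\lambda=\|\bar\rho(\mu)\|$.
\end{theorem}

We first write the iteration without normalization. Put $A_{i,0}=\rho_i$ and
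$$
a_{i,k}=\Tr A_{i,k},\quad B_k=\sum_ip_iA_{i,k},\quad \omega_k=\frac{B_k}{\Tr B_k},\quad A_{i,k+1}=[A_{i,k}-a_{i,k}\omega_k]_+ ,
$$
where $\omega_k$ is an arbitrary state if $B_k=0$. By induction, $\Tr B_k=w_k$, and $\mu_k$ consists of the states $A_{i,k}/a_{i,k}$ with probabilities $q_{i,k}=p_ia_{i,k}/w_k$. Let
$$
d_{i,k}=a_{i,k}-a_{i,k+1},\qquad d_k=w_k-w_{k+1},\qquad \delta_{i,k}=d_{i,k}/a_{i,k}\quad(\textrm{if }a_{i,k}>0).
$$
Thus $1-\delta_{i,k}$ is the trace distance from the $i$-th state of $\mu_k$ to $\omega_k$.

Since $\omega_k\geq q_{i,k}A_{i,k}/a_{i,k}$, we have $\delta_{i,k}\geq q_{i,k}$. Hence $w_{k+1}\leq(1-1/m)w_k$, and $U_n$ converges to $U_\infty=\sum_kw_k\bar h(\mu_k)$. We may also define random variables $X$ and $K\geq0$ by
$$
\Pr(X=i,K=k)=p_id_{i,k},\qquad\textrm{so that}\quad\Pr(K\geq k)=w_k .
$$
Put $R=\E\log(K+1)$. We will repeatedly use the inequality
\begin{equation}\label{int}
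\sum_k(x_k-x_{k+1})\log\frac1{x_k}\leq\int_0^1\log\frac1x\,dx=1,
\end{equation}
valid for every nonincreasing sequence with $x_0=1$ and $x_k\to0$.

\begin{lemma}\label{basic}
$U_\infty\leq R+\log(1+R)+1$, and $U_\infty\leq U_n+2$ for all $n$.
\end{lemma}

\emph{Proof.} By the chain rule, $U_\infty=\sum_{i,k}p_ia_{i,k}h(\delta_{i,k})$ is the conditional entropy of $K$ given $X$. So it does not exceed the entropy of $K$. The case $R=0$ is trivial. Otherwise we compare $K+1$ with the zeta distribution of exponent $s=1+1/R$, as in \cite{LEG}. This bounds the entropy of $K$ by $sR+\log\zeta(s)\leq R+1+\log(1+R)$.

Next, $h(\delta)\leq\delta\log(e/\delta)$ and $\delta_{i,k}\geq p_ia_{i,k}$. Hence (\ref{int}) gives
$$
U_\infty(\mu)\leq1-\E\log(p_Xa_{X,K})\leq H(\mu)+2 .
$$
Applying this to $\mu_n$, we get $U_\infty(\mu)-U_n(\mu)=w_n(U_\infty(\mu_n)-H(\mu_n))\leq2$. $\Box$\medskip

\textbf{Note:} The sequence $U_n$ need not decrease. By Lemma \ref{basic}, its limit is within $2$ of its infimum.

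\subsection{Arbitrary ensembles: proof of part A}

The states $\omega_k$ need not commute with one another. We therefore estimate $w_n$ by tests that are small on every state.\smallskip

\emph{Step 1: propagation of a test.} Let $\|T\|\leq1$ and $\gamma>0$. Split the sum
$\rho_i=\sum_{j,l}r_j\langle e_j|f_l\rangle|e_j\rangle\langle f_l|$
according to whether $r_j>\gamma s_l$ (a similar splitting is used in \cite{Li}). This gives $\rho_i=\rho_i^{1/2}Y+Z\sigma^{1/2}$, where
$$
\|Y\|_2^2=G_i(\log\gamma),\qquad \|Z\|_2^2=\sum_{r_j\leq\gamma s_l}\frac{r_j^2}{s_l}|\langle e_j|f_l\rangle|^2\leq\gamma .
$$
Therefore $\|\rho_iT\|_1\leq\sqrt{G_i(\log\gamma)}+\sqrt\gamma\,\|\sigma^{1/2}T\|_2$.

Let $P_{i,k}$ be the support projector of $A_{i,k+1}$. Then $A_{i,k+1}=P_{i,k}(A_{i,k}-a_{i,k}\omega_k)$ and
\begin{equation}\label{d}
d_{i,k}=\Tr(I-P_{i,k})A_{i,k}+a_{i,k}\Tr P_{i,k}\omega_k .
\end{equation}
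Both terms in (\ref{d}) are nonnegative. So H\"older's inequality gives
$$
\|A_{i,k+1}T\|_1\leq\|A_{i,k}T\|_1+\sqrt{a_{i,k}d_{i,k}}\,\|\omega_k^{1/2}T\|_2 .
$$
Telescoping, in the spirit of the noncommutative union bound \cite{Sen}, we obtain
\begin{equation}\label{prop}
\|A_{i,n}T\|_1\leq\sqrt{G_i(\log\gamma)}+\sqrt\gamma\,\|\sigma^{1/2}T\|_2+\sum_{k<n}\sqrt{a_{i,k}d_{i,k}}\,\|\omega_k^{1/2}T\|_2 .
\end{equation}

\emph{Step 2: choice of the tests.} Fix $t>0$, $\theta\in(0,1]$ and $n\geq1$ with $w_n>0$. Put
$$
M=\frac{tn}{w_n}\sum_ip_ia_{i,n}P_{i,n},\qquad F=(I+M)^{-1},\qquad T_i=FP_{i,n}.
$$
We have $FMF\leq I/4$ and $I-F\leq M$. Together with (\ref{d}) this gives, for every state $\omega$,
\begin{equation}\label{univ}
\sum_ip_ia_{i,n}\|\omega^{1/2}T_i\|_2^2\leq\frac{w_n}{4tn},\qquad \sum_ip_i\Tr A_{i,n}(I-F)\leq tn\,d_n .
\end{equation}
The identity $I=(I-F)+F(I-P_{i,n})+T_i$, the Cauchy--Schwarz inequality and (\ref{d}) show that
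$$
a_{i,n}\leq\Tr A_{i,n}(I-F)+\sqrt{d_{i,n}}+\|A_{i,n}T_i\|_1 .
$$
Apply (\ref{prop}) with $\gamma=\theta^2na_{i,n}^2$, and set
$$
g_{i,n}=\min\Big\{a_{i,n},\sqrt{G_i(\log(\theta^2na_{i,n}^2))}\Big\}\qquad(g_{i,n}=0\textrm{ if }a_{i,n}=0).
$$
As all the other terms are nonnegative, we get
\begin{multline}\label{ain}
a_{i,n}\leq g_{i,n}+\Tr A_{i,n}(I-F)+\sqrt{d_{i,n}}+\theta\sqrt n\,a_{i,n}\|\sigma^{1/2}T_i\|_2\\
+\sum_{k<n}\sqrt{a_{i,k}d_{i,k}}\,\|\omega_k^{1/2}T_i\|_2 .
\end{multline}

\emph{Step 3: averaging over $i$.} Call $i$ \emph{regular} if $a_{i,k}\leq2\sqrt{n/(k+1)}\,a_{i,n}$ for all $k<n$. If $i$ is not regular, then for some $k<n$
$$
2a_{i,n}<\sqrt{\frac{k+1}n}\Big(a_{i,n}+\sum_{j=k}^{n-1}d_{i,j}\Big),\qquad\textrm{whence}\quad a_{i,n}\leq\sum_{j<n}d_{i,j}\sqrt{\frac{j+1}n}.
$$
For regular $i$ we use (\ref{ain}), replace $a_{i,k}$ by $2\sqrt{n/(k+1)}\,a_{i,n}$, and apply the Cauchy--Schwarz inequality and (\ref{univ}). Since $w_n\leq w_{k+1}$ for $k<n$, the two cases together give
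\begin{equation}\label{wn}
w_n\leq\sum_ip_ig_{i,n}+tn\,d_n+\sqrt{d_n}+\frac{\theta w_n}{2\sqrt t}
+\sum_{k<n}\left[\frac{\sqrt{d_kw_{k+1}/(2t)}}{(n(k+1))^{1/4}}+d_k\sqrt{\frac{k+1}n}\,\right].
\end{equation}
This inequality is trivially true when $w_n=0$.\smallskip

\emph{Step 4: summation over $n$.} For $x\in(0,1)$ let $u_i(x)$ be the length of the interval $\{u>0:\sqrt{G_i(u)}>x\}$. If $g_{i,n}>x$, then $a_{i,n}>x$, and the monotonicity of $G_i$ implies $\log(\theta^2nx^2)\leq u_i(x)$. Hence
\begin{align*}
\sum_{n\geq1}\frac{g_{i,n}}n=\int_0^1\sum_{n:\,g_{i,n}>x}\frac1n\,dx
&\leq\int_0^1\Big(1+u_i(x)+2\log\frac1{\theta x}\Big)dx\\
&=\int_0^\infty\sqrt{G_i(u)}\,du+3+2\log\frac1\theta .
\end{align*}
Let $W=\sum_{n\geq1}w_n/n$, which is finite. Divide (\ref{wn}) by $n$ and sum over $n\geq1$. We use $\sum_kd_k=1$ and the estimates
$$
\sum_{n>k}n^{-5/4}\leq\frac5{(k+1)^{1/4}},\qquad \sum_{n>k}n^{-3/2}\leq\frac3{\sqrt{k+1}},
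$$
$$
\sum_{n\geq1}\frac{\sqrt{d_n}}n\leq2,\qquad \sum_{k\geq0}\sqrt{\frac{d_kw_{k+1}}{k+1}}\leq\sqrt W,
$$
the last two of which follow from the Cauchy--Schwarz inequality. The result is
$$
W\leq\Lambda+8+2\log\frac1\theta+t+\frac{\theta W}{2\sqrt t}+5\sqrt{\frac W{2t}} .
$$
If $W\geq1$, take $t=W^{1/3}$ and $\theta=W^{-1/2}$. As $\log W\leq(3/e)W^{1/3}$, we obtain $W\leq\Lambda+8+7W^{1/3}$, which also holds if $W<1$. Since $7W^{1/3}\leq W/2+11$, it follows that $W\leq2\Lambda+38$, and so
$$
W\leq\Lambda+8+7(2\Lambda+38)^{1/3}.
$$
Finally, $R\leq\E\sum_{n=1}^K1/n=W$. Thus (\ref{up}) follows from Lemma \ref{basic} and (\ref{Un}). $\Box$

\subsection{Ensembles of pure states: proof of part B}

\begin{lemma}\label{pure}
Let $v$ be a unit vector and $\omega$ a state. Put $\Delta=\pr v-\omega$, $\varepsilon=\frac12\|\Delta\|_1$ and $\delta=1-\varepsilon$. Then $\Delta_+=\varepsilon\pr{v'}$ for a unit vector $v'$ with $c\doteq\langle v|v'\rangle>0$, and
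\begin{gather}
cv=(\varepsilon I+\omega)v',\qquad \langle v'|\omega|v'\rangle\leq\delta,\qquad 1-c^2\leq\|\omega\|\delta,\label{p1}\\
\delta\leq\langle v|\omega|v\rangle\leq2\delta,\qquad \Tr\Delta_-^2\leq\Tr\omega^2-\delta^2.\label{p2}
\end{gather}
\end{lemma}

\emph{Proof.} If $\varepsilon=0$, take $v'=v$. Otherwise $\Delta$ is a traceless rank one perturbation of $-\omega$, so it has exactly one positive eigenvalue, namely $\varepsilon$. The eigenvalue equation is the first relation in (\ref{p1}). It gives $|c|^2=\varepsilon+\langle v'|\omega|v'\rangle$. So we may take $c>0$, and the second relation follows. Projecting the same equation onto the orthogonal complement of $v'$, we get
$$
c^2(1-c^2)\leq\langle v'|\omega^2|v'\rangle\leq\|\omega\|(c^2-\varepsilon)\leq\|\omega\|c^2\delta .
$$

The inequality $\langle v|\Delta|v\rangle\leq\varepsilon$ means that $\delta\leq\langle v|\omega|v\rangle$. The eigenvalue equation implies $\langle v|(\varepsilon I+\omega)^{-1}|v\rangle=1$, whence $\delta=\langle v|\omega(\varepsilon I+\omega)^{-1}|v\rangle\geq\frac12\langle v|\omega|v\rangle$. Finally,
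$$
\Tr\Delta_-^2=\Tr\omega^2+1-2\langle v|\omega|v\rangle-\varepsilon^2\leq\Tr\omega^2+1-2\delta-(1-\delta)^2=\Tr\omega^2-\delta^2 .\quad\Box
$$

Let $\rho_i=\pr{\psi_i}$. By Lemma \ref{pure}, $A_{i,k}=a_{i,k}\pr{v_{i,k}}$, where $v_{i,0}=\psi_i$ and $c_{i,k}=\langle v_{i,k}|v_{i,k+1}\rangle>0$. The sums below run over the terms with $a_{i,k}>0$.\smallskip

\emph{Step 1: two monotone quantities.} The ensembles $(\mu_k)_+$ and $(\mu_k)_-$ have the same average state, that is,
$$
B_{k+1}=w_k\sum_iq_{i,k}\big[\pr{v_{i,k}}-\omega_k\big]_- .
$$
Each negative part here has norm at most $\|\omega_k\|$. Hence $\|B_{k+1}\|\leq\|B_k\|$, and so
\begin{equation}\label{beta}
w_k\|\omega_k\|\leq\lambda,\qquad \sum_k\|\omega_k\|d_k\leq\int_0^1\min\{1,\lambda/x\}\,dx=\beta .
\end{equation}
Put $b_k=\Tr B_k^2$. The same formula for $B_{k+1}$, the convexity of $A\mapsto\Tr A^2$ and (\ref{p2}) give
$$
b_k-b_{k+1}\geq w_k\sum_ip_id_{i,k}\delta_{i,k},\qquad b_k=w_k^2\sum_iq_{i,k}\langle v_{i,k}|\omega_k|v_{i,k}\rangle\leq2d_k .
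$$
Consequently
$$
\E\big[(K+1)\,w_K\,\delta_{X,K}\big]\leq\sum_k(k+1)(b_k-b_{k+1})=\sum_kb_k\leq2 .
$$
Using $h(\delta)\geq\eta(\delta)$, Jensen's inequality and (\ref{int}), we obtain
\begin{equation}\label{UR}
U_\infty\geq-\E\log\delta_{X,K}\geq R+\E\log w_K-\log2\geq R-2 .
\end{equation}

\emph{Step 2: a lower bound on $w_n$.} By (\ref{p1}),
$$
a_{i,k+1}v_{i,k+1}=a_{i,k}v_{i,k}-(1-c_{i,k})a_{i,k}v_{i,k}-a_{i,k}\omega_kv_{i,k+1}.
$$
The second term on the right has norm at most $\|\omega_k\|d_{i,k}$. The inner product of the third term with a unit vector $\phi$ has modulus at most $\sqrt{d_{i,k}\langle\phi|\omega_k|\phi\rangle}$. Summing over $k<n$ and using $\sum_kd_{i,k}=1$, we get
\begin{equation}\label{amp}
a_{i,n}\geq|\langle\phi|\psi_i\rangle|-\sum_k\|\omega_k\|d_{i,k}-\Big(\sum_{k<n}\langle\phi|\omega_k|\phi\rangle\Big)^{1/2}.
\end{equation}
Let $\Pi$ be the spectral projector of $\sigma$ for the interval $(0,e^{-u})$, so that $\|\Pi\psi_i\|=\sqrt{G_i(u)}$. Put $z_i=\sum_{k<n}\langle\psi_i|\Pi\omega_k\Pi|\psi_i\rangle$. Then
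$$
a_{i,n}\geq\sqrt{G_i(u)}-\sum_k\|\omega_k\|d_{i,k}-z_i^{1/4}.
$$
This is trivial if $\|\Pi\psi_i\|\leq z_i^{1/4}$. Otherwise it follows from (\ref{amp}) with $\phi=\Pi\psi_i/\|\Pi\psi_i\|$. We have $\sum_ip_iz_i\leq\sum_{k<n}\Tr\omega_k\Pi\sigma\leq ne^{-u}$. So averaging over $i$ and using (\ref{beta}) gives
\begin{equation}\label{wlow}
w_n\geq g(u)-\beta-(ne^{-u})^{1/4},\qquad g(u)\doteq\sum_ip_i\sqrt{G_i(u)} .
\end{equation}

\emph{Step 3: integration.} Put $\ell=\log m$ and $s=4\log(1+\ell)$. Since $\sigma$ has rank at most $m$, we have $g(u)\leq\sqrt{\Tr\Pi\sigma}\leq\sqrt{me^{-u}}$. Thus $\int_\ell^\infty g\leq2$, and clearly $\int_0^sg\leq s$. Applying (\ref{wlow}) with $n=\lfloor e^x\rfloor$ and $u=x+s$, we find
$$
R=\int_0^\infty w_{\lfloor e^x\rfloor}\,dx\geq\int_0^\ell\Big(g(x+s)-\beta-\frac1{1+\ell}\Big)dx\geq\Lambda-s-\beta\ell-3 .
$$
Together with (\ref{UR}) and Lemma \ref{basic}, this proves (\ref{low}). $\Box$

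\section{Applications}

\subsection{The Audenaert and Pinsker corrections}

Proposition 2 in \cite{Sh} uses two further tools. The first is Pinsker's inequality, applied to $\chi(\mu_-)$. The second is Audenaert's bound \cite{Aud}, by which $\chi(\nu)$ is at most $H(\nu)$ times the largest trace distance between states of $\nu$. Using the first at every step and the second at the last step gives
$$
\chi(\mu)\leq\widetilde U_n(\mu)\doteq\sum_{k<n}\big(w_k\bar h(\mu_k)-w_{k+1}D_k\big)+w_nC_nH(\mu_n)\leq U_n(\mu).
$$
Here $C_n$ is the largest trace distance between states of $\mu_n$, and
$$
D_k=\frac12\sum_iq_{i,k+1}\|\tau^-_{i,k}-\omega_{k+1}\|_1^2,
$$
where $\tau^-_{i,k}$ are the states of $(\mu_k)_-$.\footnote{The weights are the probabilities of $(\mu_k)_-$, as Pinsker's inequality requires. The corresponding formula in \cite{Sh} is printed with the weights $p_i$.} These corrections do not overcome the lower bound (\ref{low}).

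\begin{proposition}\label{corr}
For an ensemble of $m$ pure states, $\widetilde U_n\geq U_n-\beta(32+\log m)$ for all finite $n$, where $\beta$ is defined in Theorem \ref{main}.
\end{proposition}

\emph{Proof.} In the notation of Lemma \ref{pure}, the state $\tau^-=\Delta_-/\varepsilon$ satisfies
$$
\tau^--\omega=\delta(\tau^--\pr{v'})+\pr{v'}-\pr v .
$$
As $\delta\leq\|\omega\|$ by (\ref{p2}), we get $\|\tau^--\omega\|_1\leq2\delta+2\sqrt{1-c^2}\leq4\sqrt{\|\omega\|\delta}$. Since $\omega_{k+1}$ is the average of the states $\tau^-_{i,k}$, the triangle inequality and convexity give
$$
w_{k+1}D_k\leq2\sum_ip_ia_{i,k+1}\|\tau^-_{i,k}-\omega_k\|_1^2\leq32\|\omega_k\|d_k .
$$
By (\ref{beta}) these terms sum to at most $32\beta$. Also,
$$
C_n\geq C_n^2\geq\sum_{i,j}q_{i,n}q_{j,n}\big(1-|\langle v_{i,n}|v_{j,n}\rangle|^2\big)=1-\Tr\omega_n^2\geq1-\|\omega_n\| .
$$
Hence $w_n(1-C_n)H(\mu_n)\leq\lambda\log m\leq\beta\log m$. $\Box$

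\subsection{Worst-case accuracy}

In the worst case, the iteration stops at the geometric mean of the true value $\chi(\mu)$ and the trivial bound $H(\mu)$.

\begin{corollary}\label{geo}
There is an absolute constant $C'$ such that every finite ensemble in finite dimensions satisfies
\begin{equation}\label{geo+}
U_\infty(\mu)\leq\sqrt{\chi(\mu)H(\mu)}+C'\sqrt{1+H(\mu)} .
\end{equation}
The leading term is optimal: for infinitely many $m$ and every $x\in(0,1)$ there is an ensemble of $m$ equiprobable pure states with
$$
\chi(\mu)=x\log m+O(\log\log m),\qquad \inf_n\widetilde U_n(\mu)\geq\sqrt x\,\log m-O(\log\log m),
$$
where the implied constants are absolute.
\end{corollary}

\emph{Proof.} Let $\ell_i=\log(1/p_i)$. By (\ref{L-p}), $G_i(u)\leq e^{\ell_i-u}$ and $\int_0^\infty G_i\leq D(\rho_i\|\sigma)+1$. Split the integral in (\ref{Lam}) at $\ell_i$ and apply the Cauchy--Schwarz inequality to the first part. This gives
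$$
\Lambda(\mu)\leq\sqrt{(\chi(\mu)+1)H(\mu)}+2 .
$$
As $\chi(\mu)\leq H(\mu)$, inequality (\ref{geo+}) follows from Theorem \ref{main}A.

For the second claim take $N\geq2$ and the $m=2^{N+1}N^2$ vectors
$$
\sqrt{1-x}\,|a,0\rangle\pm\sqrt x\,|a,b\rangle,\qquad 1\leq a\leq N^2,\quad 1\leq b\leq2^N .
$$
The average state is diagonal, with eigenvalues $(1-x)N^{-2}$ and $xN^{-2}2^{-N}$. So
$$
\chi(\mu)=xN\log2+2\log N+h(x).
$$
Further, $G_i(u)\geq x$ for $u<N\log2$, whence $\Lambda(\mu)\geq\sqrt x\,N\log2$. Since $\lambda\leq N^{-2}$, we have $\beta\log m\to0$. It remains to apply Theorem \ref{main}B and Proposition \ref{corr}. $\Box$\medskip

\textbf{Note:} In this example the $\varepsilon_i$ are equal, and they are at least $1-N^{-2}$ by (\ref{p2}). So both one-step bounds $U_1$ and $\widetilde U_1$ are at least $\log m-o(1)$. Iteration improves them to $(\sqrt x+o(1))\log m$ and no further. For $x=1/N$ the remaining gap is exponential: $\chi(\mu)=O(\log\log m)$, while all the bounds are at least of order $\sqrt{\log m}$.\smallskip

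This loss is caused by noncommutativity, as the next proposition shows.

\begin{proposition}\label{comm}
If the states of $\mu$ commute, then $U_\infty(\mu)\leq\chi(\mu)+\log(\chi(\mu)+4)+4$.
\end{proposition}

\emph{Proof.} All operators of the iteration are diagonal in one basis $\{|y\rangle\}$, and the entries $A_{i,k}(y)$ decrease to zero in $k$. Extend $(X,K)$ to a triple $(X,Y,K)$ with probabilities $p_i(A_{i,k}(y)-A_{i,k+1}(y))$. If $A_{i,k}(y)>0$, then
$$
\rho_i(y)\geq\sum_{j<k}a_{i,j}\omega_j(y)\geq k\,a_{i,k}B_k(y).
$$
Hence, with probability one,
$$
K+1\leq\frac{\rho_X(Y)}{\sigma(Y)}\cdot\Big(1+\frac{\sigma(Y)}{\rho_X(Y)}\Big)\cdot\frac1{a_{X,K}}\cdot\frac{\sigma(Y)}{B_K(Y)} .
$$
The logarithm of the first factor has mean $\chi(\mu)$. For the second factor the mean is at most $\log2$ by Jensen's inequality. For each of the last two it is at most $1$, by (\ref{int}) applied conditionally on $X$ and on $Y$ respectively. So $R\leq\chi(\mu)+3$, and Lemma \ref{basic} applies. $\Box$

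\subsection{Tensor powers}

Let $\mu^{\otimes N}$ be the ensemble of the states $\rho_{i_1}\otimes\dots\otimes\rho_{i_N}$ with probabilities $p_{i_1}\cdots p_{i_N}$. Put
$$
V(\mu)=\sum_ip_iV(\rho_i\|\sigma),\qquad \kappa=\int_{-\infty}^{\infty}\Big(\sqrt{\Phi(z)}-\Phi(z)\Big)dz\approx0.704,
$$
where $\Phi$ is the standard normal distribution function.

\begin{corollary}\label{iid}
For every finite ensemble $\mu$ in finite dimensions,
\begin{equation}\label{iid+}
N\chi(\mu)\leq U_\infty(\mu^{\otimes N})\leq N\chi(\mu)+\kappa\sqrt{NV(\mu)}+o(\sqrt N).
\end{equation}
In particular, $\chi(\mu)=\lim_{N\to\infty}N^{-1}U_\infty(\mu^{\otimes N})$. If the states of $\mu$ are pure, the second relation in (\ref{iid+}) is an equality.
\end{corollary}

\emph{Proof.} We may assume that $\chi(\mu)>0$, since otherwise all terms vanish. We first show that
\begin{equation}\label{LamN}
\Lambda(\mu^{\otimes N})=N\chi(\mu)+\kappa\sqrt{NV(\mu)}+o(\sqrt N).
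\end{equation}
Let $i_1,i_2,\dots$ be independent indices with distribution $\{p_i\}$. For fixed indices, the log-likelihood ratio of the product state is a sum of independent variables distributed as $L_{i_1},\dots,L_{i_N}$. Write it as $m_N+\sqrt NZ_N$, where $m_N\geq0$ is its mean. Then
$$
\frac{\Lambda(\mu^{\otimes N})-N\chi(\mu)}{\sqrt N}=\E\int_{-m_N/\sqrt N}^\infty\Big(\sqrt{\Pr(Z_N>z\,|\,i_1,\dots,i_N)}-1_{\{z<0\}}\Big)dz .
$$
The variables $L_i$ are bounded. So by Hoeffding's inequality the integrand has modulus at most $e^{-cz^2}$, with $c>0$ depending only on $\mu$.

By the strong law of large numbers, for almost every sequence of indices $m_N/\sqrt N\to\infty$ and the variance of $Z_N$ tends to $V(\mu)$. For such a sequence $Z_N$ converges in law to the centered normal distribution of variance $V(\mu)$. This follows from Lindeberg's theorem, or from Chebyshev's inequality if $V(\mu)=0$. Dominated convergence now gives (\ref{LamN}).

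The error term in (\ref{up}) is $O(N^{1/3})$, which proves (\ref{iid+}). For pure states $\chi(\mu)>0$ implies $\|\sigma\|<1$. Since $\|\sigma^{\otimes N}\|=\|\sigma\|^N$, the error terms in (\ref{low}) are $O(\log N)$. $\Box$\medskip

\textbf{Example 1.} For two equiprobable pure states with $|\langle\psi_1|\psi_2\rangle|=s\in(0,1)$, the eigenvalues of $\sigma$ are $(1\pm s)/2$. Corollary \ref{iid} and Lemma \ref{basic} give
$$
\inf_nU_n(\mu^{\otimes N})=Nh\Big(\frac{1-s}2\Big)+\frac\kappa2\sqrt{N(1-s^2)}\,\log\frac{1+s}{1-s}+o(\sqrt N).
$$

\section{On the size of the discarded term}

\subsection{Finite ensembles}

For commuting states $\varepsilon_i\tau_i^-\leq\sigma$, so that $\eav\chi(\mu_-)\leq\sum_ip_i\eta(\varepsilon_i)\leq1/e$. For general states, the Pinsker correction of \cite{Sh} recovers at most a constant part of this term. The term itself can be of order $\log m$.

\begin{theorem}\label{eighth}
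Every finite ensemble in finite dimensions satisfies
\begin{equation}\label{eighth+}
\eav\chi(\mu_-)\leq\tfrac18H(\mu)+3 .
\end{equation}
The constant $\frac18$ is optimal: for every even $m\geq4$ there is an ensemble of $m$ states with $\eav\chi(\mu_-)\geq\frac18\log m-1$.
\end{theorem}

\emph{Proof.} Fix $i$ with $\varepsilon_i>0$, and write $\rho=\rho_i$ and $L=L_i$. Let $Q$ be the support projector of $\Delta_-=[\rho-\sigma]_-$. Then $Q\sigma Q=\Delta_-+Q\rho Q$, and the operator monotonicity of the logarithm gives
$$
\Tr\eta(Q\sigma Q)\leq\Tr\eta(\Delta_-)+\Tr\eta(Q\rho Q).
$$
For any state $\omega$ and projector $P$, Jensen's inequality in an eigenbasis of $P\omega P$ shows that $\Tr\eta(P\omega P)-\Tr P\eta(\omega)\geq0$. The sum of these differences for $P$ and $I-P$ equals $D(\omega\|\omega')$, where $\omega'=P\omega P+(I-P)\omega(I-P)\geq\omega/2$. So each difference is at most $\log2$. Applying these bounds to $\sigma$ and $\rho$ with $P=Q$, we get
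$$
\Tr\Delta_-\log\Delta_-\leq\Tr Q\sigma\log\sigma-\Tr Q\rho\log\rho+\log2 .
$$
Put $\Gamma=\log\rho-\log\sigma$, with $\log\rho=0$ on $\ker\rho$. Since $\Delta_-=Q(\sigma-\rho)$ and $I-2Q$ is unitary,
\begin{align*}
\Tr\Delta_-(\log\Delta_--\log\sigma)-\log2&\leq-\Tr Q\rho\Gamma=\tfrac12\Tr(I-2Q)\rho\Gamma-\tfrac12\Tr\rho\Gamma\\
&\leq\tfrac12\|\rho^{1/2}\Gamma\|_2-\tfrac12\E L=\tfrac12\big(\sqrt{\E L^2}-\E L\big).
\end{align*}
Let $L'$ be the point of $[0,\ell_i]$ nearest to $L$, where $\ell_i=\log(1/p_i)$. By (\ref{L-p}), $\Pr(|L-L'|>u)\leq2e^{-u}$ and $\E L'\leq\E L+1$. Thus $\E(L-L')^2\leq4$ and
$$
\sqrt{\E L^2}-\E L\leq\sqrt{\ell_i\,\E L'}-\E L'+3\leq\ell_i/4+3 .
$$
It follows that
$$
\varepsilon_iD(\tau_i^-\|\sigma)\leq\ell_i/8+3/2+\log2+\eta(\varepsilon_i)\leq\ell_i/8+3 .
$$
This proves (\ref{eighth+}), because $\eav\chi(\mu_-)\leq\sum_ip_i\varepsilon_iD(\tau_i^-\|\sigma)$.\smallskip

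To prove optimality, let $m=2M$ and $N\geq3$. Take an orthonormal basis indexed by the words of lengths $1,\dots,N+1$ over $\{1,\dots,M\}$ in which adjacent letters differ. Let $\mathcal W_{j,k}$ be the set of such words of length $k$ that do not begin with $j$. It has $(M-1)^k$ elements. Consider the $2M$ equiprobable states
$$
\rho_{j,\pm}=\sum_{k=1}^N\sum_{y\in\mathcal W_{j,k}}\frac{\pr{\psi_{j,y}^\pm}}{N(M-1)^k},\qquad \psi^\pm_{j,y}=\frac{\sqrt3\,|y\rangle\pm|jy\rangle}2 .
$$
Their average $\sigma$ is diagonal. Its entry at a word of length $k\in[2,N]$ is $(NM(M-1)^{k-1})^{-1}$. For $2\leq k\leq N-1$ and $y\in\mathcal W_{j,k}$, the operator $\rho_{j,\pm}-\sigma$ therefore leaves the span of $|y\rangle$ and $|jy\rangle$ invariant and acts there as
$$
\frac1{N(M-1)^k}\begin{pmatrix}-z&\pm\sqrt3/4\\ \pm\sqrt3/4&z\end{pmatrix},\qquad z=\frac14-\frac1M .
$$
The negative part of the matrix in parentheses has lower diagonal entry $\frac12(\sqrt{z^2+3/16}-z)\geq\frac18$. So if $\Pi_j$ projects onto the words beginning with $j$, then
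$$
\Tr\Pi_j[\rho_{j,\pm}-\sigma]_-\geq\frac{N-2}{8N}.
$$
By symmetry the probabilities of $\mu_-$ are uniform. Hence the measurement $\{\Pi_j\}$ applied to $\mu_-$ identifies $j$ with probability at least $(N-2)/(8N\eav)$. The Holevo bound and Fano's inequality give
$$
\eav\chi(\mu_-)\geq\frac{N-2}{8N}\log M-\log2 .
$$
For large $N$ the right side exceeds $\frac18\log m-1$, since $\frac98\log2<1$. $\Box$

\subsection{Infinite dimensions}

Let $\H$ be separable and let ensembles be finite or countable, with $\eav>0$. In \cite{Sh} inequality (\ref{Sh-in}) is stated under the condition $S(\bar\rho(\mu))<+\infty$, and its proof infers from this that $\bar\rho(\mu_\pm)$ has finite entropy. That inference needs a stronger condition, which we now identify. The finite-dimensional case used above is not affected.

\begin{theorem}\label{var}
Let $\sigma$ be a state with $S(\sigma)<+\infty$.

\textup{A)} Every discrete ensemble $\mu$ with average state $\sigma$ satisfies
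$$
\eav\chi(\mu_\pm)\leq\eav S(\bar\rho(\mu_\pm))\leq\big(\Tr\sigma\log^2\sigma\big)^{1/2}.
$$

\textup{B)} If $\,\Tr\sigma\log^2\sigma=+\infty$, there is a countable ensemble $\mu$ with average state $\sigma$ such that $\chi(\mu_+)=\chi(\mu_-)=+\infty$. For this ensemble the right side of (\ref{Sh-in}) is undefined.
\end{theorem}

\emph{Proof.} We work on the support of $\sigma$. The common average state $\omega$ of $\mu_\pm$ satisfies $2\eav\omega=\sum_ip_i|\rho_i-\sigma|$.\smallskip

A) Let $Z_n=\min\{-\log\sigma,n\}$. By the polar decomposition and H\"older's inequality,
$$
\Tr Z_n|\rho_i-\sigma|\leq\|Z_n\rho_i\|_1+\|Z_n\sigma\|_1\leq\sqrt{\Tr Z_n^2\rho_i}+\sqrt{\Tr Z_n^2\sigma}.
$$
Averaging gives $\eav\Tr Z_n\omega\leq(\Tr\sigma\log^2\sigma)^{1/2}$. Now let $n\to\infty$ and use $S(\omega)\leq-\Tr\omega\log\sigma$.\smallskip

B) Write $\sigma=\sum_{j\geq0}s_j\pr j=s_0\pr0+(1-s_0)\sigma'$. The sequence $\sqrt{s_j}\log(1/s_j)$ is not in $\ell_2$. So by the uniform boundedness principle there are $y_j\geq0$ with
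$$
\sum_{j\geq1}y_j^2=1,\qquad \sum_{j\geq1}y_j\sqrt{s_j}\log(1/s_j)=+\infty .
$$
For $j\geq1$ put $\pi_j=s_j+s_0y_j^2$ and $t_j=(1-s_0)s_j/\pi_j\leq1-s_0$. Give probability $\pi_j/2$ to each of the states
$$
\rho_{j,\pm}=\pr{\phi_j^\pm}+(1-s_0-t_j)\sigma',\qquad \phi_j^\pm=\sqrt{s_0}\,|0\rangle\pm\sqrt{t_j}\,|j\rangle .
$$
The average state is $\sigma$, because $\sum_j\pi_jt_j\pr j=(1-s_0)^2\sigma'$.

On the span of $|0\rangle$ and $|j\rangle$ the operator $\rho_{j,\pm}-\sigma$ has the form
$$
\begin{pmatrix}0&\pm\alpha\\ \pm\alpha&b\end{pmatrix},\qquad \alpha=\sqrt{s_0t_j},\quad b\geq0 .
$$
On the orthogonal complement it coincides with $-t_j\sigma'$. So the $j$-th diagonal entry of $|\rho_{j,\pm}-\sigma|$ is $(2\alpha^2+b^2)/\sqrt{4\alpha^2+b^2}\geq\alpha$. The off-diagonal entries cancel when the two signs are averaged. Hence $\omega$ is diagonal, and
$$
\langle j|\omega|j\rangle\geq c\sqrt{\pi_js_j},\qquad c=\tfrac12\sqrt{s_0(1-s_0)} .
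$$
As $\eta$ increases near zero, for all large $j$ we have
$$
\eta(\langle j|\omega|j\rangle)\geq\eta(c\sqrt{\pi_js_j})\geq\tfrac12c\sqrt{s_0}\;y_j\sqrt{s_j}\log(1/s_j).
$$
Thus $S(\omega)=+\infty$.

The states of $\mu_+$ are pure. Each state of $\mu_-$ is a mixture of a pure state and the state obtained from $\sigma'$ by deleting one eigenvalue and normalizing. So its entropy is at most $\log2+S(\sigma')/(1-\|\sigma'\|)<+\infty$. For either ensemble, $S(\omega)$ is the sum, in $[0,+\infty]$, of the Holevo quantity and the mean entropy of the states. Therefore $\chi(\mu_\pm)=+\infty$. $\Box$

\begin{thebibliography}{99}

\bibitem{AGHY} A.~Anshu, A.~Garg, A.W.~Harrow, P.~Yao, ``Expected communication cost of distributed quantum tasks'', arXiv:1605.04601.

\bibitem{Aud} K.M.R.~Audenaert, ``Quantum skew divergence'', J. Math. Phys. 55, 112202 (2014).

\bibitem{DCo} K.~Audenaert, B.~Bergh, N.~Datta, M.G.~Jabbour, \'A.~Capel, P.~Gondolf, ``Continuity bounds for quantum entropies arising from a fundamental entropic inequality'', arXiv:2408.15306.

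\bibitem{FT} G.~Flamich, L.~Theis, ``Adaptive greedy rejection sampling'', Proc. IEEE ISIT 2023, 454--459.

\bibitem{GF} D.~Goc, G.~Flamich, ``On channel simulation with causal rejection samplers'', arXiv:2401.16579.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, J.~Radhakrishnan, ``The communication complexity of correlation'', IEEE Trans. Inf. Theory 56, 438--449 (2010).

\bibitem{HT} C.~Hirche, M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations'', arXiv:2306.12343.

\bibitem{H-73} A.S.~Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel'', Probl. Inf. Transm. 9, 177--183 (1973).

\bibitem{LEG} C.T.~Li, A.~El Gamal, ``Strong functional representation lemma and applications to coding theorems'', IEEE Trans. Inf. Theory 64, 6967--6978 (2018).

\bibitem{Li} K.~Li, ``Second-order asymptotics for quantum hypothesis testing'', Ann. Statist. 42, 171--189 (2014).

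\bibitem{NS} M.~Nussbaum, A.~Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing'', Ann. Statist. 37, 1040--1057 (2009).

\bibitem{Roga} W.~Roga, M.~Fannes, K.~\.Zyczkowski, ``Universal bounds for the Holevo quantity, coherent information and the Jensen--Shannon divergence'', Phys. Rev. Lett. 105, 040505 (2010).

\bibitem{Sen} P.~Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel by sequential decoding'', arXiv:1109.0802.

\bibitem{HUB} M.E.~Shirokov, ``Upper bounds for the Holevo quantity and their use'', Probl. Inf. Transm. 55, 201--217 (2019); arXiv:1703.05671.

\bibitem{Sh} M.E.~Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality'', arXiv:2506.05335.

\bibitem{TH} M.~Tomamichel, M.~Hayashi, ``A hierarchy of information quantities for finite block length analysis of quantum tasks'', IEEE Trans. Inf. Theory 59, 7693--7710 (2013).

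\end{thebibliography}

\end{document}
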